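# Gaussian Inference on Serial Dependence and Volatility Clustering for Every Tail Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the tail indices typical of financial markets, sample autocorrelations of GARCH returns have stable and generally skewed limits, and those of squared returns do not converge to a constant. Robust group-based inference has therefore relied on small powers of returns or on symmetry.

This paper removes both restrictions. The limit of the expected sample autocorrelation extends the autocorrelation function to infinite variance. We construct one estimator that is asymptotically normal around this parameter for every tail index. It needs neither a fitted model nor knowledge of the index. It is equivalent to the sample autocorrelation when that is root-$T$ normal, converges faster when that has a stable limit, and is consistent when that is not. The associated $t$-statistic intervals are valid uniformly in the tail index, including at the points where the second and fourth moments cease to exist. All assumptions are verified for GARCH(1,1) processes with leverage and skewed innovations.

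## 1 Introduction

Empirical work on financial returns $R_t$ is organized around three regularities (Cont, 2001):

1. Returns are nearly uncorrelated: $\mathrm{Corr}(R_t,R_{t-h})\approx0$.
2. Volatility clusters: $\mathrm{Corr}(R_t^2,R_{t-h}^2)>0$.
3. Tails follow a power law: $P(|R_t|>x)\sim Cx^{-\zeta}$, usually with $2<\zeta<4$.

The third property obstructs measurement of the first two. Let $X_t$ be $|R_t|^p$ or $|R_t|^p\,\mathrm{sign}(R_t)$, so that $X_t^2$ has tail index $a=\zeta/(2p)$. For GARCH returns, the sample autocorrelation of $X_t$ has a normal limit if $a>2$ and a stable limit if $1<a<2$. If $a<1$, it converges without normalization to a random variable (Davis and Mikosch, 1998; Mikosch and Stărică, 2000). For $a\le1$ the population correlation is undefined.

Ibragimov, Pedersen and Skrobotov (2020), henceforth IPS, lower the power until normality is restored, and then apply the group $t$-statistic of Ibragimov and Müller (2010). This changes the parameter and requires a lower bound on $\zeta$. When $\zeta<4$, their method covers property 1 only under symmetry, and it does not cover property 2.

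We show that properties 1 and 2 themselves admit Gaussian inference at every tail index. Our estimator reweights the autocorrelations of short blocks, giving special treatment to the $k$ most volatile blocks, where $k\to\infty$. The table gives the limit laws and the orders of the errors.

| | $a>2$ | $1<a<2$ | $a<1$ |
|---|---|---|---|
| Returns | $\zeta>4$ | $2<\zeta<4$ | $\zeta<2$ |
| Squared returns | $\zeta>8$ | $4<\zeta<8$ | $\zeta<4$ |
| Sample autocorrelation | normal, $T^{-1/2}$ | stable, $T^{1/a-1}$ | inconsistent |
| New estimator | normal, $T^{-1/2}$ | normal, $T^{1/a-1}k^{1/2-1/a}$ | normal, $k^{-1/2}$ |

Normality also holds at $a=1$ and $a=2$, and the confidence intervals are valid uniformly across both boundaries. The main probabilistic ingredient is a tail expansion for GARCH blocks whose relative error decays as a power of the threshold and grows only polynomially in the block length. It lets us prove that the bias is negligible.

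The closest result on inference with an unknown tail index is that of Frederiksen, Matsui and Pedersen (2026). They justify subsampling for the mean of a mixing series that has either a tail index in $(1,2)$ or more than two moments. Their tail assumptions are weaker than ours. Their intervals shrink at the rate of the sample mean and need that mean to exist, which for autocovariances means $a>1$.

Several ideas come from earlier work. Replacing extreme observations by a fitted Pareto mean is due to Peng (2001), and J. B. Hill (2015) obtains Gaussian inference by tail correction under dependence. Averages over extreme blocks are studied by Drees and Rootzén (2010) and Buriticá, Mikosch and Wintenberger (2023). Limit theorems of that kind typically use a threshold-dependent centering or assume a small bias; Davis and Mikosch (2009) note the need for sharper GARCH tail estimates in a related problem. Our expansion combines the implicit renewal identity of Goldie (1991) with the telescoping used by Bartkiewicz et al. (2011) and Mikosch and Wintenberger (2014).

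Autocorrelations without second moments were defined for linear processes by Davis and Resnick (1986), and approximated for GARCH by Ding and Granger (1996). Matsui, Mikosch and Wintenberger (2025) compute limiting moments of related self-normalized sums.

Section 2 defines the parameter and states the results. Section 3 relates them to the designs and data of IPS, and Section 4 concludes. All proofs are in the Appendix.

## 2 Inference on autocorrelations under heavy tails

### 2.1 Autocorrelations with and without second moments

Let $(X_t)$ be strictly stationary and fix a lag $h\ge1$. For a block of length $m\ge2h$, put
$$D=\sum_{t=1}^mX_t^2,\qquad N=\frac m{m-h}\sum_{t=1}^{m-h}X_tX_{t+h},\qquad r=\frac ND\in[-2,2].$$
We write $E[Y;B]$ for $E[Y1_B]$.

**Definition 2.1.** Let $L\ge2$ and $0<\delta\le1/2$. The process belongs to $\mathcal P(L,\delta)$ if, after multiplication by a positive constant, it satisfies the following conditions.

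- **(A1)** Its $\beta$-mixing coefficient at distance $j$ is at most $Le^{-\delta j}$.
- **(A2)** There are $a\in[1/L,L]$ and $\theta$ with the following property. For every $m\ge2h$, $D$ has a continuous distribution, and for all $x\ge1$,
$$\big|P(D>x)-c_mx^{-a}\big|+\big|E[r;D>x]-\theta_mc_mx^{-a}\big|\le m^Lx^{-a-\delta},$$
where $m/L\le c_m\le Lm$ and $|\theta_m-\theta|\le L/m$.
- **(A3)** $\mathrm{Var}(r\mid D>x)\ge\delta$ for all $m\ge2h$ and $x\ge m^L$.

Thus $a$ is the tail index of $X_t^2$, and $\theta$ is the average autocorrelation within a burst of extreme volatility. Condition (A3) says that bursts differ in shape.

Our running example is the GARCH(1,1) process with leverage,
$$R_t=\sigma_tZ_t,\qquad\sigma_{t+1}^2=\omega+A_t\sigma_t^2,\qquad A_t=\beta+\alpha_+Z_t^21_{\{Z_t>0\}}+\alpha_-Z_t^21_{\{Z_t<0\}},\tag{1}$$
where $\omega,\alpha_->0$, $\alpha_+,\beta\ge0$, and the $Z_t$ are i.i.d. For $p>0$, let $\xi_t$ be $|Z_t|^p$ or $|Z_t|^p\,\mathrm{sign}(Z_t)$, and let $X_t=\sigma_t^p\xi_t$.

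**Lemma 2.1.** Suppose that $Z_t$ has a continuous positive density on $\mathbb R$, and that $EA_t^{\zeta/2}=1$ and $E|Z_t|^{\zeta'}<\infty$ for some $\zeta'>\zeta>0$. Then $(X_t)\in\mathcal P(L,\delta)$ for some $(L,\delta)$, with $a=\zeta/(2p)$ and
$$\theta=\lim_{m\to\infty}\frac{E\big[\big(\sum_{t=1}^{m-h}W_tW_{t+h}\big)\big(\sum_{t=1}^mW_t^2\big)^{a-1}\big]}{E\big[\big(\sum_{t=1}^mW_t^2\big)^a\big]},\qquad W_t=(A_1\cdots A_{t-1})^{p/2}\xi_t.\tag{2}$$
For a given law of $Z_t$, one pair $(L,\delta)$ serves all $\omega>0$ and all $(\alpha_+,\alpha_-,\beta,p)$ in any compact set on which these hypotheses hold.

The parameter of interest is
$$\rho=\rho(h)=\begin{cases}\mathrm{Corr}(X_t,X_{t+h}),&a>1,\\ \theta,&a\le1.\end{cases}\tag{3}$$
The next lemma shows that the two cases describe one quantity. Let $\hat\rho_T$ be the usual mean-corrected sample autocorrelation of $X_1,\dots,X_T$ at lag $h$.

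**Lemma 2.2.** Let $(X_t)\in\mathcal P(L,\delta)$.

(a) For every $a$, $E\hat\rho_T\to\rho$.

(b) The average of the sample autocorrelations of consecutive equal groups converges in probability to $\rho$ whenever the number of groups and their length both diverge.

(c) If $1<a<3/2$, then $|\rho-\theta|\le C(a-1)\log\frac1{a-1}$, where $C=C(L,\delta,h)$.

If the assumptions hold at every lag, part (a) shows that $\rho(\cdot)$ is positive semidefinite. For $a<1$ it is the mean of the random limit found by Davis and Mikosch (1998). Part (c) shows that the two cases of (3) agree at their junction.

**Example 2.1.** At $a=1$, formula (2) reduces to
$$\rho(h)=E[\xi_1A_1^{p/2}]\,(EA_1^{p/2})^{h-1}\,E\xi_1/E\xi_1^2.$$
For squared ARCH(1) returns with coefficient $\alpha$ and $EZ_t^2=1$, this is the familiar $\alpha^h$. For absolute powers and any $a\le1$, Step 5 of the proof of Lemma 2.1 gives $\rho(h)>0$ at every lag. Property 2 is therefore meaningful and true for (1) when $\zeta\le4$.

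### 2.2 Limit theory for a tail-corrected estimator

Let $\ell=\lceil\log^2T\rceil$. Divide the sample into $n=\lfloor T/(m+\ell)\rfloor$ blocks of length $m$, each followed by $\ell$ unused observations. Let $D_i,N_i,r_i$ be the statistics of block $i$, and let $\bar X$ be the mean of the $nm$ retained observations.

Let $I$ index the $k$ largest $D_i$, and let $u$ be the next largest value. Define
$$\hat\gamma=\frac1k\sum_{i\in I}\log\frac{D_i}u,\qquad B_N=\sum_{i\notin I}N_i-nm\bar X^2,\qquad B_D=\sum_{i\notin I}D_i-nm\bar X^2.$$
Here $\hat\gamma$ is the B. M. Hill (1975) estimator of $\gamma=1/a$. Set
$$\tilde\rho_0=\frac1k\sum_{i\in I}r_i,\qquad\tilde\rho_1=\frac{(1-\hat\gamma)B_N+u\sum_{i\in I}r_i}{(1-\hat\gamma)B_D+uk}.\tag{4}$$
In $\tilde\rho_1$, each extreme block keeps its autocorrelation $r_i$, but its weight $D_i$ is replaced by the Pareto mean $u/(1-\hat\gamma)$. At $\hat\gamma=1$ the other blocks have no weight left, and $\tilde\rho_1=\tilde\rho_0$.

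With $\lambda_k=k^{-1/2}\log k$, the estimator is
$$\tilde\rho=\tilde\rho_1\ \text{ if }\hat\gamma<1-\lambda_k,\qquad\tilde\rho=\tilde\rho_0\ \text{ otherwise.}$$
We assume that, for large $T$,
$$\log^5T\le k\le m\le T^\eta,\qquad\eta=\frac\delta{4L(L+2)}.\tag{5}$$
The choice $k=m=\lfloor\exp\sqrt{\log T}\rfloor$ satisfies (5) for every $(L,\delta)$, so these constants need not be known.

**Theorem 2.1.** Let $(X_t)\in\mathcal P(L,\delta)$ and assume (5).

(a) Whatever the value of $a$, there are constants $s_T>0$ such that
$$(\tilde\rho-\rho)/s_T\to_dN(0,1).$$

(b) Uniformly over $\mathcal P(L,\delta)$, $\tilde\rho-\rho=O_P(k^{-1/2}\log^2T)$.

(c) There is $\eta'>0$, depending on the process, such that the following hold if also $m\le T^{\eta'}$:

- if $a\le1$, then $s_T\asymp k^{-1/2}$;
- if $1<a<2$, then $s_T\asymp T^{1/a-1}k^{1/2-1/a}$;
- if $a>2$, then $\tilde\rho=\hat\rho_T+o_P(T^{-1/2})$.

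Taking $k=m=\lfloor T^\eta\rfloor$ in (b) gives a polynomial rate over the whole class, including the processes for which $\hat\rho_T$ is inconsistent.

### 2.3 Robust inference

Split the sample into a fixed number $q\ge2$ of consecutive groups of equal length. Apply Section 2.2 within each group, with the group length in place of $T$ and the same $k,m$ in all groups. For numbers $y_1,\dots,y_q$ with mean $\bar y$ and sample standard deviation $s_y$, let
$$\mathcal J(y_1,\dots,y_q)=\big[\bar y-\mathrm{cv}\,s_y/\sqrt q,\ \bar y+\mathrm{cv}\,s_y/\sqrt q\big],$$
where cv is the $1-\tau/2$ quantile of Student's distribution with $q-1$ degrees of freedom. Let $\mathcal C_T$ be this interval computed from the $q$ group values of $\tilde\rho$.

When $a$ is close to one, the data cannot tell which formula in (4) applies. In each group, call $\tilde\rho_1$ a *candidate* if $\hat\gamma\le1+\lambda_k$, and call $\tilde\rho_0$ a candidate if $\hat\gamma\ge1-\lambda_k$. Let $\mathcal C_T^*$ be the smallest interval containing $\mathcal J(y_1,\dots,y_q)$ for every choice of one candidate per group.

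**Theorem 2.2.** Assume (5).

(a) For every process in $\mathcal P(L,\delta)$ and every $\tau\in(0,1)$,
$$P(\rho\in\mathcal C_T)\to1-\tau.$$
If $a\ne1$, then $P(\mathcal C_T^*=\mathcal C_T)\to1$.

(b) Let $\mathcal Q_T$ be the set of laws of the sample that obey the mixing bound (A1), and under which each group is a stretch of some process in $\mathcal P(L,\delta)$. These $q$ processes may differ, but must have the same $\rho$. For $\tau\le0.083$,
$$\liminf_{T\to\infty}\ \inf_{P\in\mathcal Q_T}P(\rho\in\mathcal C_T^*)\ge1-\tau.$$
The length of $\mathcal C_T^*$ is $O_P(k^{-1/2}\log^2T)$ uniformly over $\mathcal Q_T$.

Part (b) lets the tail index vary with $T$ and across groups. It also covers the stationary case, and hence the compact GARCH families of Lemma 2.1.

**Remark 2.1.** Condition (A3) is used only to bound a variance from below. It can be dropped if independent symmetric signs, multiplied by a fixed positive constant, are added to the $r_i$ in (4).

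## 3 Illustration: Revisiting Ibragimov, Pedersen and Skrobotov (2020)

IPS simulate ARCH(1) returns with normal and skewed Student innovations, with tail indices $3$, $2.89$ and $2.24$. All three designs satisfy Lemma 2.1. In the last one, their nominal 5% tests of zero linear autocorrelation reject 17.3% of the time with HAC standard errors, and up to 13.6% with group $t$-statistics. By Theorem 2.2, the test based on $\mathcal C_T$ has limiting size exactly 5% in all three designs.

For twenty stock indices, IPS report tail index estimates from $3.05$ to $4.18$. Thirteen of their twenty confidence intervals contain $\zeta=4$. This value is both the boundary $a=2$ for returns and the boundary $a=1$ for squared returns. The data thus lie where the classical limit theory changes form, and Theorem 2.2(b) applies without deciding on which side they fall.

The linear autocorrelation needs care at very small tail indices. If $EZ_t=0$ and $\zeta\ge2$, then $\rho(h)=0$ for the returns in (1), using Example 2.1 at $\zeta=2$. An interval that excludes zero is then evidence against this martingale model. For $\zeta<2$, formula (2) gives zero when $Z_t$ is symmetric and $\alpha_+=\alpha_-$, but we make no such claim otherwise.

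## 4 Conclusion and directions for further research

Robust inference on autocorrelations requires neither small powers nor symmetry. Reweighting the most volatile blocks gives a normal limit at every tail index, and group $t$-statistics then give uniformly valid intervals.

The results are asymptotic, and finite-sample accuracy has not been studied here. The exponent $\eta$ is not optimized. Natural next steps are a data-driven choice of $k$ and $m$, the minimax rate, and the verification of (A2) for higher-order GARCH models.

## Appendix

The letters $c,C$ denote positive constants that may change from line to line. Finite vectors are viewed as elements of $\ell^2$ by adding zeros, and $\|\cdot\|$ is the Euclidean norm. Put
$$r^\circ(x)=\sum_tx_tx_{t+h}\big/\|x\|^2\in[-1,1].$$
This function is invariant under scaling and shifts, and $|r^\circ(x)-r^\circ(y)|\le C\|x-y\|/\|x\|$.

### S.1 Proof of Lemma 2.1

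Rescale so that $\omega=1$, and write $v_t=\sigma_t^2$ and $\kappa=\zeta/2=pa$. By strict convexity, $EA^s<1$ for $0<s<\kappa$, and $E[A^\kappa\log A]>0$. Hence the stationary solution $v_t=\sum_{j\ge0}A_{t-1}\cdots A_{t-j}$ has finite moments of all orders below $\kappa$. Also $\beta<1$. The law of $D$ is continuous because $X_m^2$ has a density given the past.

Let $\varphi\ge0$ be a Lipschitz function on $[-1,1]$, and write $X_{1:j}=(X_1,\dots,X_j)$. Steps 1–3 prove that, for $x\ge1$,
$$E[\varphi(r^\circ(X_{1:m}));D>x]=C_v\,E\big[\varphi(r^\circ(W_{1:m}))\|W_{1:m}\|^{2a}\big]\,x^{-a}+O(m^Cx^{-a-c}),\tag{S.1}$$
where $C_v>0$ depends on neither $m$ nor $\varphi$.

**Step 1: comparison with the recursion without intercept.** For complex $z$ with $s=\mathrm{Re}\,z\in[a/2,2a]$, define
$$F_z(x)=\varphi(r^\circ(x))\|x\|^{2z},\qquad F_z(0)=0,\qquad\Delta_z(x)=F_z(x)-F_z(0,x_2,x_3,\dots).$$
Let $\chi=\min(1,a)/2$. Whenever $\|x\|,\|y\|\le K$,
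$$|F_z(x)-F_z(y)|\le C|z|\,\|x-y\|^{2\chi}K^{2s-2\chi}.$$
It suffices to check this for $K=\max(\|x\|,\|y\|)$. If $\|x-y\|\ge K/2$, use $|F_z|\le CK^{2s}$. Otherwise the norm stays in $[K/2,K]$ on the segment from $x$ to $y$, where $F_z$ has Lipschitz constant at most $C|z|K^{2s-1}$.

Now suppose that $x_1=y_1$. The four terms of $\Delta_z(x)-\Delta_z(y)$ can be paired in two ways. The geometric mean of the two resulting bounds is
$$|\Delta_z(x)-\Delta_z(y)|\le C|z|\,|x_1|^\chi\|x-y\|^\chi K^{2s-2\chi}.\tag{S.2}$$

Let $\Pi_t=A_1\cdots A_{t-1}$, $Q_1=1$ and $Q_{t+1}=1+A_tQ_t$. Then $v_t=Q_t+\Pi_t(v_1-1)$, so
$$\Pi_t\le Q_t\le v_t\le v_1Q_t,\qquad0\le v_t-\Pi_tv_1\le Q_t.$$
Put $\Xi^2=\sum_{t\le m}Q_t^p\xi_t^2$ and $p'=\min(1,p/2)$. For $j\le m$, the vectors $X_{1:j}$ and $v_1^{p/2}W_{1:j}$ have the same first coordinate $v_1^{p/2}\xi_1$. Their norms are at most $v_1^{p/2}\Xi$, and their distance is at most $Cv_1^{p/2-p'}\Xi$. Using also $|\xi_1|\le\Xi$, we obtain
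$$\begin{aligned}\big|\Delta_z(X_{1:j})-v_1^{pz}\Delta_z(W_{1:j})\big|&\le C|z|\,v_1^{ps-p'\chi}\,|\xi_1|^\chi\,\Xi^{2s-\chi},\\ |\Delta_z(W_{1:j})|&\le C|z|\,|\xi_1|^\chi\,\Xi^{2s-\chi}.\end{aligned}\tag{S.3}$$
The variable $v_1$ is independent of $(\xi_1,\Xi,W)$. At $s=a$, both $v_1$ and $\Xi$ appear in (S.3) with less than their critical exponents. This is what permits continuation beyond $a$.

**Step 2: continuation of the Mellin transform.** Let $\nu'=\zeta'/p>2a$, so that $E|\xi_1|^{\nu'}<\infty$. Choose $\nu<2a$ and $\delta_0\in(0,a/2)$ such that
$$\frac\chi{\nu'}+\frac{2a+2\delta_0-\chi}\nu<1,\qquad p\delta_0<p'\chi.$$
Since $Q_t\le v_t$, we have $E\Xi^\nu\le m^C$. By independence and Hölder's inequality, both right sides of (S.3) have expectation at most $m^C|z|$ when $|s-a|\le\delta_0$.

Telescoping gives $F_z(X_{1:m})=\sum_{t=1}^m\Delta_z(X_t,\dots,X_m)$. For $a-\delta_0<s<a$, stationarity therefore yields
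$$\mathcal M(z):=E[\varphi(r^\circ(X_{1:m}))D^z]=E[v_1^{pz}]\,J(z)+\mathcal E(z),\qquad J(z)=\sum_{j=1}^mE\Delta_z(W_{1:j}).$$
By (S.3), $J$ and $\mathcal E$ are analytic in the strip $|s-a|<\delta_0$, and are bounded there by $m^C|z|$.

Since $v_2=1+A_1v_1$ has the law of $v_1$,
$$E[v_1^{pz}]=\frac{\Psi(z)}{1-EA^{pz}},\qquad\Psi(z)=E\big[(1+A_1v_1)^{pz}-(A_1v_1)^{pz}\big].$$
The integrand of $\Psi$ is bounded by $C|z|(1+A_1v_1)^{ps-1}$. Thus $\Psi$ is analytic and $O(|z|)$ in the strip, and $\Psi(a)>0$.

The function $1-EA^{pz}$ is analytic in the strip because $2a+2\delta_0<\nu'$, and it has a simple zero at $a$. The probability measure $y^\kappa P(A\in dy)$ has an absolutely continuous component. Hence $\sup_{|t|\ge t_0}|EA^{\kappa+it}|<1$ for every $t_0>0$. Moreover, $|EA^{ps+it}-EA^{\kappa+it}|\le E|A^{ps}-A^\kappa|$.

After decreasing $\delta_0$, the denominator is therefore bounded away from zero in the strip, outside any neighbourhood of $a$. So $\mathcal M$ continues meromorphically, with at most a simple pole at $a$, and $|\mathcal M(z)|\le m^C|z|^2$ away from that pole.

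**Step 3: inversion.** Let $U$ be a sum of four independent uniform variables on $[-1/4,1/4]$, independent of the process. For $0<\iota\le1$, we have $|Ee^{z\iota U}|\le C(\iota|z|)^{-4}$ in the strip. Abbreviating $\varphi=\varphi(r^\circ(X_{1:m}))$, Mellin inversion gives
$$E[\varphi;De^{\iota U}>x]=\frac1{2\pi i}\int_{s=a-\delta_0/2}\mathcal M(z)\,E[e^{z\iota U}]\,x^{-z}\,\frac{dz}z.$$
Move the contour to $s=a+\delta_0/2$. The right side becomes
$$C_vJ(a)\,E[e^{a\iota U}]\,x^{-a}+O(m^C\iota^{-4}x^{-a-\delta_0/2}),\qquad C_v=\frac{\Psi(a)}{\kappa E[A^\kappa\log A]}.$$
Since $\varphi\ge0$, the quantity $E[\varphi;D>x]$ lies between the smoothed quantities at $xe^{\iota}$ and $xe^{-\iota}$. Taking $\iota=x^{-\delta_0/10}$ gives
$$E[\varphi;D>x]=C_vJ(a)x^{-a}+O(m^Cx^{-a-\delta_0/10}).$$

Finally, $(W_2,\dots,W_j)$ is $A_1^{p/2}$ times an independent copy of $W_{1:j-1}$. Since $EA^\kappa=1$,
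$$E\Delta_a(W_{1:j})=EF_a(W_{1:j})-EF_a(W_{1:j-1}).$$
Hence $J(a)=EF_a(W_{1:m})$, which proves (S.1).

**Step 4: dependence on the block length.** Let $W=(W_t)_{t\ge1}$. Since $EA^{p\nu/2}<1$, we have $E\|W\|^\nu<\infty$, and
$$E\|W-W_{1:j}\|^\nu=(EA^{p\nu/2})^j\,E\|W\|^\nu.$$
By (S.2) and Hölder's inequality, $E|\Delta_a(W)-\Delta_a(W_{1:j})|\le Ce^{-cj}$. Summing over $j$,
$$EF_a(W_{1:m})=m\,E\Delta_a(W)+O(1).\tag{S.4}$$

**Step 5: bursts of different shapes.** We claim that, for $r_*=0$ and for $r_*=1/2$,
$$E\big[\|W_{1:m}\|^{2a};\,|r^\circ(W_{1:m})-r_*|\le1/8\big]\ge cm.\tag{S.5}$$
By subadditivity and independence,
$$E\big[\Pi_t^{\kappa-p\chi}\|W_{1:t-1}\|^{2\chi}\big]\le E\big[A_1^{\kappa-p\chi}|\xi_1|^{2\chi}\big]\sum_{j\ge0}(EA^{\kappa-p\chi})^j<\infty.$$
As $E\Pi_t^\kappa=1$, Markov's inequality gives a constant $C_0$ such that
$$E\big[\Pi_t^\kappa;\ \|W_{1:t-1}\|\le C_0\Pi_t^{p/2}\big]\ge1/2\quad\text{for all }t.$$

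Let $w$ have its first coordinate equal to $\pm C_1$ if $r_*=0$, or its first $2h$ coordinates equal to $\pm C_1$ if $r_*=1/2$, and all others zero. The sign is that of $\xi_t$ on $\{Z_t<0\}$. Then $r^\circ(w)=r_*$.

For any $C_1>0$ we have $P(\|W-w\|\le1)>0$. Indeed, negative values of $Z_1,Z_2,\dots$ can be chosen successively to reproduce the nonzero coordinates of $w$. A long run of zeros then makes $\Pi_t$ arbitrarily small, because $\beta<1$. A small neighbourhood of this finite sequence has positive probability. On it, the remaining part of $W$ is a small multiple of an independent copy of $W$.

Let $W^{(t)}$ be the copy of $W$ built from $Z_t,Z_{t+1},\dots$. For $t\le m-2h+1$, consider the event
$$\Omega_t=\big\{\Pi_t>0,\ \|W_{1:t-1}\|\le C_0\Pi_t^{p/2},\ \|W^{(t)}-w\|\le1\big\}.$$
By independence, $E[\Pi_t^\kappa;\Omega_t]\ge c$. On $\Omega_t$, the vector $\Pi_t^{-p/2}W_{1:m}$ is within $C_0+1$ of a shift of $w$. For large $C_1$, this implies that:

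- $|r^\circ(W_{1:m})-r_*|\le1/8$;
- $\|W_{1:m}\|^{2a}\ge\Pi_t^\kappa$;
- more than half of $\|W_{1:m}\|^2$ comes from coordinates $t,\dots,t+2h-1$.

By the last property, at most $2h$ of the events $\Omega_t$ occur together. Summing over $t$ proves (S.5).

Now use (S.1) and (S.4) with $\varphi(y)=1$, $1+y$ and $(1+y)^2$, and recall that $r=\frac m{m-h}r^\circ(X_{1:m})$. By (S.4) and (S.5), $c_m=C_vE\|W_{1:m}\|^{2a}\asymp m$. This gives (A2) and (2). By (S.5), the variance of $r^\circ(W_{1:m})$ under the law weighted by $\|W_{1:m}\|^{2a}$ is bounded below. With (S.1), this gives (A3) for large $L$ and small $\delta$.

**Step 6: mixing and uniformity.** For $s=\min(1,\kappa)/2$, we have the drift bound $E[v_2^s\mid v_1]\le1+(EA^s)v_1^s$. For any $K$ and all $v_1\in[1,K]$, the law of $v_2$ dominates a fixed positive multiple of Lebesgue measure on $[K+2,K+3]$.

Under these two conditions, Harris' theorem (Hairer and Mattingly, 2011) bounds the total variation distance between the law of $v_j$ given $v_1$ and the stationary law by $Ce^{-cj}(1+v_1^s)$. The constants depend only on the drift and minorization constants. Since $(X_t)_{t\ge j}$ is a function of $v_j$ and $(Z_t)_{t\ge j}$, (A1) follows.

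All constants above can be kept fixed in a neighbourhood of a given $(\alpha_+,\alpha_-,\beta,p)$:

- The root $\kappa$ and the moments of $(A,\xi)$ are continuous in the parameters, and the exponents in Step 2 satisfy strict inequalities.
- The part of $y^\kappa P(A\in dy)$ coming from $\{Z<0\}$ is continuous in total variation by Scheffé's lemma. This preserves the zero-free strip.
- The variables $A_1v_1$ are uniformly tight, which bounds $\Psi(a)$ below.
- The finite-dimensional events in Step 5 and the minorization persist under small changes of the parameters.

Compactness completes the proof. $\square$

### S.2 Proof of Lemma 2.2

From now on, constants depend only on $(L,\delta,h)$ unless stated otherwise. We first record three consequences of Definition 2.1.

Applying (A2) with $m=2h$ gives $cx^{-a}\le P(X_t^2>x)\le Cx^{-a}$ for $x\ge C$. Since $\min(D,x)\le\sum_t\min(X_t^2,x)$,
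$$E\min(D,x)\le Cm\,x^{(1-a)_+}\log x,\qquad x\ge2.\tag{S.6}$$

Next, for $a>1$ and $x\ge1$, integration of (A2) gives
$$\begin{aligned}E[N-\rho D;D>x]&=xE[r-\rho;D>x]+\int_x^\infty E[r-\rho;D>y]\,dy\\&=\frac{(\theta_m-\rho)c_mx^{1-a}}{1-\gamma}+O(m^Lx^{1-a-\delta}).\end{aligned}\tag{S.7}$$
The error is uniform as $a\downarrow1$, because $a+\delta-1\ge\delta$.

Finally, apply Berbee's coupling lemma (Rio, 2017, Chapter 5) successively to at most $T$ blocks separated by gaps of length $\ell$. Their joint law is within $TLe^{-\delta\ell}=o(1)$, in total variation, of the product of their marginals. We may therefore treat such blocks as independent.

**(a)** For $a>1$, use the ergodic theorem and $|\hat\rho_T|\le1$. Let $a\le1$, so that $\|X_{1:T}\|^2/T\to\infty$ almost surely. For every $K$,
$$\Big|\frac1T\sum_{t\le T}X_t\Big|\le K+\Big(\frac1T\sum_{t\le T}1_{\{|X_t|>K\}}\Big)^{1/2}\frac{\|X_{1:T}\|}{\sqrt T}.$$
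Subtracting the sample mean thus changes $X_{1:T}$ by $o_P(\|X_{1:T}\|)$ in norm. Hence $\hat\rho_T=r^\circ(X_{1:T})+o_P(1)$.

Take $m=\lceil\log^5T\rceil$, and consider the $m+\ell$ shifts of the periodic pattern of blocks and gaps. Each index lies in a gap for exactly $\ell$ shifts. For some deterministic shift, the expected share of the gaps in $\|X_{1:T}\|^2$ is therefore at most $\ell/m\to0$. The incomplete blocks at the two ends contribute $o_P(T)$ to $\|X_{1:T}\|^2$. It remains to prove that
$$E\Big[\sum_iN_i\Big/\sum_iD_i\Big]-\theta_m\to0$$
for $n\sim T/m$ independent blocks.

With $D^{(i)}=\sum_{j\ne i}D_j$, this difference equals
$$nE\Big[(r_1-\theta_m)\frac{D_1}{D_1+D^{(1)}}\Big]=n\int_0^\infty E[r-\theta_m;D>x]\;E\Big[\frac{D^{(1)}}{(x+D^{(1)})^2}\Big]dx.$$
The same expression with $r-\theta_m$ replaced by $1$ equals one. For $x\ge x_0=m^{(L+1)/\delta}$, (A2) gives $|E[r-\theta_m;D>x]|\le CP(D>x)/m$. This range therefore contributes $O(1/m)$.

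The range $x<x_0$ contributes at most $4E\sum_iD_i'/(D_i'+D^{(i)})$, where $D_i'=\min(D_i,x_0)$. The sum is at most one, so it suffices to show that it is $o_P(1)$.

By (S.6), $\sum_iD_i'=O_P(Tx_0^{1-a}\log x_0)$. Each denominator is at least $\sum_j\min(D_j,\sqrt T)-\sqrt T$. By (A2), the sum over $j$ has mean at least $cTx_0^{1-a}\log(\sqrt T/x_0)$, and its variance is at most $\sqrt T$ times its mean. The ratio is thus $O_P(\log x_0/\log T)=o_P(1)$.

**(b)** The group autocorrelations are bounded. By (A1), the variance of their average is of order at most the reciprocal of the number of groups. Now apply (a).

**(c)** With $\mu=EX_t$, we have $E[N-\rho D]=m(1-\rho)\mu^2=O(m)$. By (S.6), the left side of (S.7) is then $O(m\log x)$. Hence
$$|\theta_m-\rho|\le C(a-1)\big(x^{a-1}\log x+m^Lx^{-\delta}\big).$$
Take $m=\lceil2h/(a-1)\rceil$ and $x=m^{L/\delta}$. $\square$

### S.3 Asymptotic normality along sequences of processes

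**Lemma S.1.** Assume (5), and let the process in $\mathcal P(L,\delta)$ depend on $T$. Then $\hat\gamma-\gamma=O_P(k^{-1/2})$. There are constants $0<s_T\le Ck^{-1/2}\log^2T$ such that:

(a) if $a\le1$ for all $T$, then $(\tilde\rho_0-\rho)/s_T\to_dN(0,1)$;

(b) if $a>1$ for all $T$, then $(\tilde\rho_1-\rho)/s_T\to_dN(0,1)$.

**Proof.** We treat the blocks as independent, and note that $nm\sim T$.

**Step 1: the threshold and the extreme blocks.** Put $\pi(x)=P(D>x)$ and $u_0=(nc_m/k)^\gamma$. Then $u_0\asymp(T/k)^\gamma\ge T^{1/(2L)}$, so (5) gives
$$\varepsilon:=m^Lu_0^{-\delta}=o(m^{-2}),\qquad m^4=o(u_0).\tag{S.8}$$
The variable $\pi(u)$ is the $(k+1)$th smallest of $n$ independent uniforms. Since $k\to\infty$ and $k/n\to0$,
$$U_3:=\frac{k-n\pi(u)}{\sqrt k}\to_dN(0,1).$$
By (A2), $n\pi(u_0)=k(1+O(\varepsilon))$ and $u/u_0\to_P1$. We work on the event $u/u_0\in[1/2,2]$.

Given $u$, the $k$ blocks above the threshold are i.i.d. with law $P(\cdot\mid D>u)$. The $n-k-1$ blocks below it are i.i.d. with law $P(\cdot\mid D\le u)$, and the two collections are independent.

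Let $\Lambda=\log(D/u)$. Under the first law, (A2) gives, uniformly in $y\ge0$,
$$P(\Lambda>y)=e^{-ay}(1+O(\varepsilon)),\qquad E[r;\Lambda>y]=e^{-ay}(\theta_m+O(\varepsilon)).$$
Up to errors $O(\varepsilon)$, it follows that $Er=\theta_m$, $E\Lambda=\gamma$, $\mathrm{Var}\,\Lambda=\gamma^2$ and $\mathrm{Cov}(r,\Lambda)=0$. Third moments are bounded.

Let $\varsigma^2=\mathrm{Var}(r\mid D>u_0)\in[\delta,4]$. The laws given $D>u$ and given $D>u_0$ differ by $o_P(1)$ in total variation, so the conditional variance of $r$ is $\varsigma^2+o_P(1)$. Define
$$U_1=\frac1{\varsigma\sqrt k}\sum_{i\in I}(r_i-\theta_m),\qquad U_2=\frac{\sqrt k(\hat\gamma-\gamma)}\gamma.$$
By Lyapunov's theorem applied given $u$, the vector $(U_1,U_2,U_3)$ converges to a standard normal vector. This proves the claim about $\hat\gamma$. Since $\sqrt k\,|\theta_m-\theta|\to0$, it also proves (a), with $s_T=\varsigma/\sqrt k$.

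For the rest of the proof, $a>1$. Then $u_0\le CT/k$.

**Step 2: the sample mean.** Let $\mu=EX_t$, which is uniformly bounded. Let $M_i$ be the sum of block $i$, and put $K_i=2\mu M_i-m\mu^2$. Then $|K_i|\le C(\sqrt{mD_i}+m)$ and
$$nm\bar X^2=\sum_iK_i+nm(\bar X-\mu)^2.$$

For independent centered $y_i$ and $1\le\nu\le2$, the von Bahr–Esseen (1965) inequality states that $E|\sum y_i|^\nu\le2\sum E|y_i|^\nu$. Apply it to $M_i-m\mu$, with $2/\nu=1+1/(4L)$. It gives
$$nm(\bar X-\mu)^2=O_P(mn^{1/(4L)})=o_P(u_0).$$
Also, $\sum_{i\in I}|K_i|=O_P(k\sqrt{mu_0})=o_P(u_0\sqrt k)$. Therefore
$$B_N=\sum_{i\notin I}(N_i-K_i)+o_P(u_0\sqrt k),\qquad B_D=\sum_{i\notin I}(D_i-K_i)+o_P(u_0\sqrt k).\tag{S.9}$$

**Step 3: cancellation of the bias.** For a generic block, let $Y=N-K-\rho(D-K)$. Then $EY=0$ and $|Y|\le C(D+m)$. Define
$$b(x)=\frac{E[Y;D\le x]}{x\pi(x)}=-\frac{E[Y;D>x]}{x\pi(x)},\qquad b_0=b(u_0).$$
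For $x/u_0\in[1/2,2]$, we have $E[|K|;D>x]\le C\sqrt{mx}\,\pi(x)$. Hence (S.7) and (S.8) give
$$(1-\gamma)b(x)=\rho-\theta_m+O\big(\varepsilon+\sqrt{m/u_0}\big)=\rho-\theta_m+o(k^{-1/2}).\tag{S.10}$$

Moreover, $|b_0|\le C\log T$. If $a-1\ge1/\log T$, this follows from (S.10). Otherwise $u_0\pi(u_0)\asymp m$, and it follows from (S.6). Finally,
$$\big|E[Y;D\le x]-E[Y;D\le u_0]\big|\le Cu_0|\pi(x)-\pi(u_0)|,$$
so $b(u)=b_0+o_P(1+|b_0|)$.

**Step 4: the numerator.** Let $S$ be the sum of the $Y_i$ over the blocks with $D_i<u$, centered at its conditional mean given $u$. That mean is
$$\frac{n-k-1}{1-\pi(u)}\,u\pi(u)b(u).$$
The first factor is $n+O_P(\sqrt k)$, and $|u\pi(u)b(u)|\le Cm\log T=o(u_0)$. The block with $D_i=u$ contributes $O(u_0)$. By (S.9),
$$B_N-\rho B_D=n\pi(u)\,u\,b(u)+S+o_P(u_0\sqrt k).$$

Write $\tilde\rho_1-\rho=G/H$, where $H$ is the denominator in (4) and
$$G=(1-\hat\gamma)(B_N-\rho B_D)+u\sum_{i\in I}(r_i-\rho).$$
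Substituting the preceding expansion and (S.10),
$$G=u_0\sqrt k\,\big[\varsigma U_1-\gamma b_0U_2+(\theta_m-\rho)U_3\big]+(1-\hat\gamma)S+o_P\big(u_0\sqrt k(1+|b_0|)\big).\tag{S.11}$$

Let $V_0=\mathrm{Var}(Y\mid D\le u_0)$ and
$$g^2=u_0^2k\big[\varsigma^2+\gamma^2b_0^2+(\theta_m-\rho)^2\big]+(1-\gamma)^2nV_0.$$
Then $g\ge cu_0\sqrt k(1+|b_0|)$, so the remainder in (S.11) is $o_P(g)$.

The laws given $D\le u$ and given $D\le u_0$ differ by $o_P(k/n)$ in total variation, and $|Y|\le Cu_0$ under both. Hence
$$\mathrm{Var}(S\mid u)=nV_0(1+o(1))+o_P(u_0^2k).$$

We claim that $S=O_P(g)$. This is immediate if $\gamma\le3/4$. In general, (A2) gives
$$V_0\le Cm^2+C\int_1^{u_0}\big(mx^{1-a}+m^Lx^{1-a-\delta}\big)\,dx.\tag{S.12}$$
If $\gamma>3/4$, then $2-a-\delta\ge1/6$, and (S.8) gives $nV_0\le Cnm\,u_0^{2-a}\le Cu_0^2k$. This proves the claim. We may thus replace $(1-\hat\gamma)S$ by $(1-\gamma)S$ in (S.11).

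The term containing $U_3$ is a function of $u$. Given $u$, the other leading terms form a sum of independent variables. Its conditional mean is $o(g)$, and its conditional variance is
$$g^2-u_0^2k(\theta_m-\rho)^2+o_P(g^2).$$
The third absolute moments of the $k$ extreme summands total at most $Cku_0^3(1+|b_0|)^3=o(g^3)$. The remaining summands are bounded by $Cu_0=o(g)$. Lyapunov's expansion of the conditional characteristic function, together with the normal limit of $U_3$, now gives $Ee^{itG/g}\to e^{-t^2/2}$.

**Step 5: the denominator.** Note that $D-K=\sum_{t\le m}(X_t-\mu)^2$. Put
$$d_0=E[D-K;D\le u_0],\qquad H_0=(1-\gamma)nd_0+u_0k.$$
We have $d_0\ge m\big(P(|X_1-\mu|\ge1)-\pi(u_0)\big)\ge cm$, and $d_0\le Cm\log T$ by (S.6).

It follows that $H_0\ge cT/\log T$. If $1-\gamma\ge1/\log T$, the first term of $H_0$ gives this bound. Otherwise $u_0k\ge cT^\gamma\ge cT$.

Given $u$, the sum of the $D_i-K_i$ below the threshold has variance at most $Cu_0T\log T$. Its conditional mean is $nd_0+O_P(u_0\sqrt k)$, since $n|\pi(u)-\pi(u_0)|=O_P(\sqrt k)$. With (S.9) and $u_0\le CT/k$, this gives
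$$H-H_0=O_P(Tk^{-1/2}\log T)+o_P(u_0k)=o_P(H_0),$$
where the last step uses $k\ge\log^5T$.

Thus (b) holds with $s_T=g/H_0$. Finally, $nV_0\le Cu_0T\log T$ and $|b_0|\le C\log T$ imply $g\le CTk^{-1/2}\log T$. This gives the stated bound on $s_T$. $\square$

### S.4 Proofs of Theorems 2.1 and 2.2

Call $\tilde\rho_0$ the *correct* formula if $a\le1$, and $\tilde\rho_1$ the correct formula if $a>1$. We first show that, along any sequence of processes in $\mathcal P(L,\delta)$, the correct formula is a candidate with probability tending to one, and
$$\text{every candidate equals }\rho+O_P(k^{-1/2}\log^2T).\tag{S.13}$$
The first assertion follows from $\hat\gamma-\gamma=o_P(\lambda_k)$. By Lemma S.1, (S.13) needs proof only on the event $|\hat\gamma-1|\le\lambda_k$, where both formulas are candidates.

This event has vanishing probability along any subsequence with $|\gamma-1|>2\lambda_k$. Suppose instead that $|\gamma-1|\le2\lambda_k=o(1/\log T)$. Then $u_0k\asymp T$ and $E|X_t|\le C$, and (S.6) gives $B_N,B_D=O_P(T\log T)$. On the event in question,
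$$\tilde\rho_1-\tilde\rho_0=\frac{(1-\hat\gamma)(B_N-\tilde\rho_0B_D)}{(1-\hat\gamma)B_D+uk}=O_P(\lambda_k\log T).$$
This proves (S.13).

**Proof of Theorem 2.1.** For a fixed process, $\tilde\rho$ is given by the correct formula with probability tending to one. This includes $a=1$, because $\hat\gamma-1=o_P(\lambda_k)$ in that case. Part (a) follows from Lemma S.1. Part (b) follows from (S.13), since $\tilde\rho$ is always a candidate.

In (c), constants may depend on the process. The case $a\le1$ was settled in Step 1 of Lemma S.1.

If $1<a<2$, then $b_0=O(1)$ by (S.10). For small $\eta'$, (S.12) gives $nV_0=O(u_0^2k)$, so $g\asymp u_0\sqrt k$. Also $d_0\asymp m$ and $u_0k=o(T)$, so $H_0\asymp T$. Hence $s_T\asymp T^{\gamma-1}k^{1/2-\gamma}$.

If $a>2$, then $u_0k=o(\sqrt T)$ for small $\eta'$, and $\sum_{i\in I}D_i=O_P(u_0k)$. Therefore
$$\tilde\rho=\frac{(nm)^{-1}\sum_iN_i-\bar X^2}{(nm)^{-1}\sum_iD_i-\bar X^2}+o_P(T^{-1/2}).$$
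The three averages here are weighted averages of $X_tX_{t+h}$, $X_t^2$ and $X_t$. Their weights sum to one and differ from the full-sample weights by $o(T^{-1/2})$ in Euclidean norm, because $(\ell+h)/m\to0$. Each of the three sequences is geometrically mixing with more than two moments, so its autocovariances are summable. Each average thus differs from its full-sample version by $o_P(T^{-1/2})$, which proves (c). $\square$

**Proof of Theorem 2.2.** The coupling in Section S.2 makes the retained blocks of all groups independent.

In (a), Theorem 2.1 shows that the centered and scaled group estimators converge jointly to $q$ independent standard normal variables. Their $t$-statistic therefore converges to Student's law. If $a\ne1$, each group has a single candidate with probability tending to one, and then $\mathcal C_T^*=\mathcal C_T$.

For (b), we use the theorem of Bakirov and Székely (2005), as stated in Ibragimov and Müller (2010, Theorem 1). If $y_1,\dots,y_q$ are independent centered normal variables, not all degenerate, and $\tau\le0.083$, then
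$$P\big(0\notin\mathcal J(y_1,\dots,y_q)\big)\le\tau.$$

Take any sequence of laws in $\mathcal Q_T$. Let $s_{T,j}$ be the constant of Lemma S.1 for the correct formula in group $j$, and let $\bar s_T=\max_js_{T,j}$. Every subsequence has a further subsequence along which the correct formula in each group is fixed and all ratios $s_{T,j}/\bar s_T$ converge.

Along it, the errors of the correct formulas, divided by $\bar s_T$, converge jointly to independent centered normal variables, at least one of which has unit variance. Under this limit, the $t$-statistic is almost surely well defined and has no atom at $\pm\mathrm{cv}$. The interval built from the correct formulas therefore has limiting coverage at least $1-\tau$.

With probability tending to one, that interval is contained in $\mathcal C_T^*$. This proves uniform coverage. The bound on the length follows from (S.13). $\square$
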